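# Truthfulness Is Not Free: Near-Optimal Regret for Learning with Multi-parameter Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that chooses among $K$ decisions on behalf of strategic agents must both estimate an unknown distribution and elicit the agents' valuations. With full information and no incentive constraints, regret $O(\sqrt{T\log K})$ is attainable over $T$ rounds. For general valuations, however, existing sample-based mechanisms are either approximately truthful or use a random, unbounded number of samples. We determine the statistical price of truthfulness up to logarithmic factors. The minimax regret of exactly truthful mechanisms is $\widetilde\Theta(\min\{T,K^{1/4}\sqrt T\})$. If a misreport may gain at most $\eta$, it is $\widetilde\Theta\big(\min\{T,\sqrt{T\min\{\sqrt K,\log(1/\eta)\}}\}\big)$. The upper bounds are attained by an anytime mechanism with bounded payments, called CBM, which reweights its samples by random complex numbers. The lower bound holds for one agent and one unknown coin. Exact truthfulness is also incompatible with standard forms of function approximation. It forces linear regret over exponentially many episodes in two-dimensional linear mixture MDPs, and linear regret in large pay-per-click auctions with a well-specified linear click model.

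## 1 Introduction

Many learning systems act for parties whose objectives are private. An ad platform learns click rates while advertisers report what a click is worth. A public planner learns demand while firms report how they fare under each plan. Such a system should be *truthful*: whatever the unknown distribution is, honest reporting should maximize each agent's expected utility. When the distribution is known, the Vickrey–Clarke–Groves (VCG) mechanism achieves this with no loss of welfare.

The usual remedy for an unknown distribution is to run VCG on an empirical estimate. This retains the guarantees of statistical learning, which depend only logarithmically on the number $K$ of decisions. It is not truthful, because an agent who knows the distribution can misreport to offset the estimation error (Dughmi et al., 2017). Work on statistical learning and reinforcement learning with payments has therefore settled for approximate truthfulness (Dekel et al., 2010; Kandasamy et al., 2023; Qiu et al., 2024).

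Exact truthfulness is much less understood when an agent has several private parameters. Babaioff et al. (2013) formulated the requirement for such agents and gave a mechanism that improves on random allocation. Dughmi et al. (2017) achieved welfare loss $\varepsilon$ with $O(K^2(\log K/\varepsilon)^5)$ samples in expectation and no worst-case bound. These results leave an exponential gap in $K$ between truthful and ordinary learning, which raises the question:

> *Can an exactly truthful learner generalize across decisions as an ordinary learner does, and if not, what is the best regret it can achieve?*

### 1.1 Contribution

We answer the first part negatively. We settle the second, up to logarithmic factors, under full information.

- **A near-optimal truthful mechanism.** The *Complex Bootstrap Mechanism* (CBM) is exactly truthful for any number of agents with arbitrary bounded valuations, and has regret $\widetilde O(K^{1/4}\sqrt T)$. Its one-shot version loses welfare $\varepsilon$ using $\widetilde O(\sqrt K/\varepsilon^2)$ samples in the worst case.

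- **A matching lower bound at every level of precision.** If no misreport gains more than $\eta$, the regret is $\Omega\big(\min\{T,\sqrt{T\min\{\sqrt K,\log(1/\eta)\}}\}\big)$, whatever the payments. CBM matches this for every $\eta\in[0,1/2]$. To our knowledge, no lower bound beyond the statistical one has been published for this setting.

- **Impossibility under function approximation.** In linear mixture MDPs of dimension two and horizon $H$, exact truthfulness forces regret $\Omega(\min\{T,2^{H/4}\sqrt T\})$. In pay-per-click auctions whose click rates are affine in one unknown scalar, it forces regret $T/16$ once there are $16T^2$ ads. Both models are well specified, and both admit regret $O(\sqrt T)$ without incentives.

### 1.2 Related work

**Truthful bandit mechanisms.** For single-parameter agents, deterministic mechanisms that are truthful for every click realization have regret $\Omega(T^{2/3})$ (Babaioff et al., 2014; see Devanur and Kakade, 2009, for revenue). Randomization restores $\widetilde O(\sqrt T)$ (Babaioff et al., 2015). Later work treats several slots (Gatti et al., 2015), contexts (Chen et al., 2026) and adversarial clicks (arXiv:2612.32604). In these problems truthfulness amounts to monotonicity. With several parameters it amounts to cyclic monotonicity (Rochet, 1987), which also imposes equalities. Babaioff et al. (2013) proved multi-parameter impossibility results for truthfulness under every realization and for a family of VCG-based rules. Our lower bounds apply to all mechanisms and require truthfulness only in expectation.

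**Mechanisms from samples.** The softmax allocation is truthfully implementable (Huang and Kannan, 2012). The closest work to ours, Dughmi et al. (2017), samples from it exactly using Bernoulli factories. Their procedure queries one decision at a time and has an unbounded stopping time. We observe all decisions at once, but must act within a fixed number of rounds.

**Analytic techniques.** The lower bounds end with the symmetrization and Markov-inequality argument of Nisan and Szegedy (1994) for the approximate degree of OR. We reach it through a variant of Kemperman's identity for mixed differences (see Johnen and Scherer, 1977) and Whitney's theorem. Babaioff et al. (2014) used the fact that expected allocations are polynomials in the unknown probabilities to construct payments. Imaginary noise is a known debiasing device in measurement-error models (Stefanski and Cook, 1995). Our upper bounds also use the classical estimate for Faber polynomials of convex sets (Kővári and Pommerenke, 1967) and Lindeberg's replacement argument.

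### 1.3 Paper organization and notation

Section 2 determines the minimax regret under full information. Section 3 treats function approximation, and Section 4 lists what remains open. Proofs are in the appendix.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta^K$ for the probability simplex, and $\mathrm i$ for the imaginary unit. Logarithms are natural, $\log(1/0)=\infty$, and $\arg 0=0$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(KT)$, or of $\log(K/\varepsilon)$ in sample bounds. They never hide a dependence on $\eta$.

## 2 Learning with Full Information

### 2.1 Problem setting

**Repeated decisions.** There are $K\ge2$ decisions, $M$ agents and a state space $\Omega$. Agent $a$ has a private valuation $v_a:[K]\times\Omega\to[0,1/M]$ and submits a bid $b_a$ of the same form before the first round. In round $t$ the mechanism chooses $j_t\in[K]$. It then observes a state $\omega_t$, drawn independently from an unknown distribution $\mathcal D$. The utility of agent $a$ is $\sum_t v_a(j_t,\omega_t)$ minus her total payment, which is assumed to have a finite expectation.

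**Truthfulness.** A mechanism is *$\eta$-truthful* if no agent can raise her expected utility by more than $\eta$ by bidding $b_a\ne v_a$. This must hold for every $\mathcal D$, every $v_a$ and all bids of the others. Expectations are over the states and the mechanism's randomness. We call the case $\eta=0$ *truthful*; it is the stochastic truthfulness of Babaioff et al. (2013).

**Goal: regret minimization.** Let $w_j=\mathbb E_{\omega\sim\mathcal D}\sum_a b_a(j,\omega)$, and let $N_j$ be the expected number of rounds with $j_t=j$. Under honest bids,
$$\mathsf{Regret}(T)=T\max_j w_j-\langle w,N\rangle .$$

### 2.2 Algorithm development

After $n$ rounds the mechanism holds the vectors $x_r=\sum_a b_a(\cdot,\omega_r)\in[0,1]^K$, $r\in[n]$, which are i.i.d. with mean $w$. An allocation rule $A_n$ maps them to $\Delta^K$. It suffices for truthfulness that $\mathbb E A_n$ be the gradient of a convex function of $w$. In particular, we want $\mathbb E A_n$ not to depend on the variance or any higher moment of the $x_r$. Two ingredients achieve this.

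**Complex reweighting.** Let $\zeta_r=2e^{\mathrm i\vartheta_r}$, where the $\vartheta_r$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb E\zeta_r=1$ and $\mathbb E\zeta_r^k=0$ for all $k\ge2$. Put
$$Y=\frac1n\sum_{r=1}^n\zeta_rx_r,\qquad \bar\zeta=\frac1n\sum_{r=1}^n\zeta_r .$$
For an entire function $g$, the average $\mathbb E_\zeta\, g(Y)$ is affine in each $x_r$. Its expectation therefore depends on $w$ alone.

**An entire substitute for softmax.** Softmax has complex poles, so we replace it by an entire function of slow growth. Set
$$L=\lceil100\log(Kn)\rceil,\qquad D=3\sqrt K L^2,\qquad \gamma=\frac{\sqrt n}{15K^{1/4}L^2}.\tag{1}$$

**Lemma 1.** *Let $E=\{s\in\mathbb C:|s|\le2K,\ |\arg s|\le1/L\}$. There is a real polynomial $p$ of degree at most $D$ with $\int_0^Kp=1$ such that, on $E$,*
$$p(s)=\frac{L\,(1+e_1(s))}{(1+s)^{L+1}},\qquad p'(s)=-\frac{L(L+1)\,(1+e_2(s))}{(1+s)^{L+2}},\qquad |e_1|,|e_2|\le\tfrac1{10}.$$

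Let $\sigma(u)=1/(1+e^{-u})$, let $\varphi$ be the standard normal density, and let $h(z)=\int_{\mathbb R}\sigma(u)\varphi(z-u)\,du$. For $z\in\mathbb C^K$ define
$$g_j(z)=\int_{\mathbb R}p\big(S(z,t)\big)\,h'(\gamma z_j-t)\,dt,\qquad S(z,t)=\sum_{k=1}^Kh(\gamma z_k-t).\tag{2}$$
The exact rule is
$$A_n(x_1,\dots,x_n)=\Big(1-\frac1n\Big)\mathbb E_\zeta\, g(Y)+\frac1n\,\ell(x_1),\qquad \ell_j(x)=\frac1K+\frac1{2K}\Big(x_j-\frac1K\sum_kx_k\Big).\tag{3}$$
The linear term absorbs the effect of the rare weights for which $Y$ is far from real.

**The case of approximate truthfulness.** When $\eta>0$, those rare weights can be discarded and softmax itself suffices. In this case take
$$\lambda=\log\frac{50Kn^3}{\eta},\qquad \gamma=\sqrt{\frac{n}{512\lambda}},\qquad \chi_j(z)=\frac{e^{\gamma z_j}}{\sum_ke^{\gamma z_k}}.$$
Let $\chi^\circ(z)=\operatorname{Re}\chi(z)$ if $\gamma\|\operatorname{Im}z\|_\infty\le1/4$, and let $\chi^\circ(z)$ be uniform otherwise. The approximate rule is
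$$A_n(x_1,\dots,x_n)=\mathbb E_\zeta\,\chi^\circ(Y).\tag{4}$$
In both versions, $A_n$ is replaced by the uniform distribution if $n=0$ or $\gamma<1$.

> **Algorithm 1: Complex Bootstrap Mechanism (CBM)**
>
> Collect the bids. For $t=1,2,\dots$, with $n=t-1$:
>
> 1. *Allocation.* Draw $j_t\sim A_n(x_1,\dots,x_n)$ and observe $\omega_t$.
> 2. *Payment.* With $x_r^{a,u}=x_r-(1-u)\,b_a(\cdot,\omega_r)$, charge agent $a$
> $$b_a(j_t,\omega_t)-\int_0^1\big\langle b_a(\cdot,\omega_t),\,A_n(x_1^{a,u},\dots,x_n^{a,u})\big\rangle\,du .$$

The payment is an unbiased version of Rochet's formula. It lies in $[-1/M,1/M]$, and an honest agent's realized utility is nonnegative in every round.

**Where the fourth root comes from.** Away from the real points, $g$ can be as large as $e^{O(D)}$. Up to logarithmic factors in the exponent, $Y$ strays that far with probability $e^{-n/\gamma^2}$. We therefore need $n/\gamma^2\gtrsim D\approx\sqrt K$, while the welfare loss is about $1/\gamma$.

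### 2.3 Theoretical guarantee

**Theorem 1.** *Rule (3) always returns a probability vector. With this rule, CBM is truthful for every horizon $T$, its expected payments are nonnegative, and*
$$\mathsf{Regret}(T)=O\big(K^{1/4}\sqrt T\,\log^3(KT)\big).$$

**Theorem 2.** *Let $\eta\in(0,1/2]$. With rule (4), CBM is $\eta$-truthful for every horizon $T$, and*
$$\mathsf{Regret}(T)=O\big(\log K\,\sqrt{T\log(KT/\eta)}\big).$$

The better of these two bounds cannot be improved beyond logarithmic factors.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $M=1$, $\Omega=\{0,1\}$ and $\eta\in[0,1/2]$. For all $K\ge2$ and $T\ge1$, every $\eta$-truthful mechanism has an instance on which*
$$\mathsf{Regret}(T)\ge c\,\min\Big\{T,\ \sqrt{T\min\{\sqrt K,\log(1/\eta)\}}\Big\}.$$

Thus an incentive error polynomially small in $T$ costs only logarithmic factors. Smaller errors cost a factor $\sqrt{\log(1/\eta)}$, which saturates at $K^{1/4}$.

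**Sample complexity.** Suppose a mechanism sees $n$ states and makes one decision, which is evaluated on a fresh state. By (8) below, rule (3) loses at most $17K^{1/4}L^3/\sqrt n$ in expected welfare. The proof of Theorem 3 applies unchanged with $T=n$ and with $N$ equal to $n$ times the law of the decision. Hence, for $\varepsilon$ below a universal constant, truthful learning of $K$ hypotheses has sample complexity $\widetilde\Theta(\sqrt K/\varepsilon^2)$. Without incentives it is $\Theta(\log K/\varepsilon^2)$.

## 3 Learning with Function Approximation

Function approximation is meant to make regret independent of the number of states or actions. We show that exact truthfulness rules this out in two standard models.

### 3.1 Problem setting

**Linear mixture MDPs.** An episodic MDP of horizon $H$ has transition kernel $\sum_{k=1}^d\theta_k\mathbb P^k$, with known kernels $\mathbb P^k$ and unknown $\theta$ (Ayoub et al., 2020). The reward function is the private type of one agent. The mechanism plays $T$ episodes, and regret is measured against the optimal policy.

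**Pay-per-click auctions.** Following Babaioff et al. (2013), one advertiser owns $K$ ads and bids per-click values $b\in[0,1]^K$. In each round the mechanism shows one ad, or none, and observes whether it is clicked. We take the click rates to be
$$\mu_j(\theta)=\tfrac14\,(1+j/K+2\theta),\tag{5}$$
where the unknown $\theta$ lies in a known interval $I\subseteq[0,1]$ of positive length. Regret is measured against $T\max_jb_j\mu_j(\theta)$.

In both settings, truthfulness is required only for environments inside the model.

### 3.2 Theoretical guarantee

**Theorem 4.** *For every $H\ge3$ there is a class of linear mixture MDPs with $d=2$, two actions and episode returns in $[0,1]$, on which every truthful mechanism has worst-case regret $\Omega(\min\{T,2^{H/4}\sqrt T\})$.*

**Theorem 5.** *Under (5), every truthful mechanism has worst-case regret at least $T/8-T^3/K$. This is at least $T/16$ when $K\ge16T^2$.*

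In both constructions, each episode or impression gives a bounded unbiased estimate of the single unknown scalar. Acting greedily on the running average therefore has regret $O(\sqrt T)$, whatever $H$ and $K$ are.

## 4 Conclusion

Under full information, exact truthfulness replaces the factor $\sqrt{\log K}$ in the optimal regret by $K^{1/4}$, up to logarithmic factors. This price is due even when the environment has a single unknown parameter.

Three questions remain. Our bounds for exact truthfulness differ by a factor $\log^3(KT)$. Rule (4) can be sampled with $O(nK)$ operations, but we do not give a polynomial-time implementation of rule (3). Finally, Theorem 5 does not determine the optimal pay-per-click regret when $T\gg\sqrt K$.

## A Proofs of Main Theorems

### A.1 Auxiliary lemmas

Write $\Delta_u^kf(s)=\sum_{l=0}^k(-1)^{k-l}\binom klf(s+lu)$. We quote three classical facts.

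**Lemma 2.** *Let $P$ be a polynomial of degree at most $k$ with $|P|\le1$ on $[0,1]$.*

*(a) (Markov.) $|P'|\le2k^2$ on $[0,1]$.*

*(b) (Bernstein's growth bound.) $|P(s)|\le(4|s|+3)^k$ for all $s\in\mathbb C$.*

**Lemma 3** (Whitney's theorem; Sendov, 1987). *If $f$ is continuous on $[0,1]$ and $|\Delta_u^kf(s)|\le\delta$ whenever $0\le s\le s+ku\le1$, then $f$ is uniformly within $6\delta$ of a polynomial of degree less than $k$.*

The next two lemmas serve both upper bounds.

**Lemma 4.** *(a) If $F$ is analytic near $\{z+ux/n:|u|\le2\}$, then*
$$\mathbb E F(z+\zeta_1x/n)=F(z)+\frac1n\sum_jx_j\,\partial_jF(z).$$

*(b) Fix $x_1,\dots,x_n\in[0,1]^K$ and $\gamma>0$. Let $y=\gamma\|\operatorname{Im}Y\|_\infty$ and $\Lambda=n/(8\gamma^2)$. Then*
$$\Pr(y>u)\le2Ke^{-\Lambda u^2},\qquad \mathbb E e^{\Lambda y^2/2}\le3K,\qquad \Pr(\operatorname{Re}\bar\zeta<\tfrac12)\le e^{-n/32}.$$

*Proof.* For (a), integrate the Taylor series in $u$ term by term. For (b), $\operatorname{Im}\zeta_r$ and $\operatorname{Re}\zeta_r$ lie in $[-2,2]$ and have means $0$ and $1$. Hoeffding's inequality gives the last bound. It also gives $\Pr(|X|>u)\le2e^{-\Lambda u^2}$ for each $X=\gamma\operatorname{Im}Y_j$, so $\mathbb Ee^{\Lambda X^2/2}\le1+\int_1^\infty2t^{-2}dt=3$. Sum over $j$. ∎

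**Lemma 5.** *Let $G:[0,1]^K\to\Delta^K$ be continuously differentiable, with $\partial_kG_j=\partial_jG_k\le0$ for $j\ne k$. Suppose $\|\mathbb EA_n-G(w)\|_1\le\delta$ for all i.i.d. inputs in $[0,1]^K$ with mean $w$. Then a misreport gains at most $3\delta$ in expectation in round $n+1$ of Algorithm 1. If $\delta=0$, the expected payment in that round is nonnegative.*

*Proof.* The Jacobian of $G$ is symmetric, has zero row sums because $\sum_jG_j=1$, and has nonpositive off-diagonal entries. It is therefore positive semidefinite, so $G=\nabla\Phi$ for a convex $\Phi$.

Fix an agent. Let $\nu$, $\beta$ and $w^-$ be the mean vectors of her valuation, her bid and the sum of the other bids, so that $w=w^-+\beta$. The state $\omega_{n+1}$ is independent of the past. Hence her expected utility in this round is within $2\delta$ of
$$\langle\nu-\beta,G(w)\rangle+\int_0^1\langle\beta,G(w^-+u\beta)\rangle\,du=\langle\nu-\beta,\nabla\Phi(w)\rangle+\Phi(w)-\Phi(w^-).$$
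By convexity, this is at most $\Phi(w^-+\nu)-\Phi(w^-)$. An honest bid earns that amount to within $\delta$. When $\delta=0$, the expected payment is $\langle\beta,\nabla\Phi(w)\rangle-\Phi(w)+\Phi(w^-)\ge0$. ∎

### A.2 Proof of Theorem 1

Fix $n\ge1$. If $\gamma<1$, the rule is constant, so Lemma 5 applies with $\delta=0$ and the welfare loss is at most $1\le L/\gamma$. Assume from now on that $\gamma\ge1$. We use repeatedly that $L\ge70$ and $Kn\le e^{L/100}$.

The following lemma collects the properties of (2).

**Lemma 6.** *The map $g$ is entire and real on $\mathbb R^K$. It satisfies $\sum_jg_j=1$ and $\partial_kg_j=\partial_jg_k$. Write $y=\gamma\|\operatorname{Im}z\|_\infty$, and let $j\ne k$.*

*(a) For all $z$, both $|g_j(z)|$ and $|\partial_kg_j(z)|/\gamma$ are at most $B(y):=2L^2e^{D(2+y^2)}$.*

*(b) If $y\le1/L$, then $\operatorname{Re}g_j(z)\ge0$ and $|\arg(-\partial_kg_j(z))|\le1.2$.*

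*(c) If $y\le1/L$ and $\Gamma_j=\max_l\operatorname{Re}z_l-\operatorname{Re}z_j$, then $|g_j(z)|\le3L(e^{-L/3}+e^{-\gamma\Gamma_j})$.*

**Step 1: bounding the rare weights.** By (1), $\Lambda=n/(8\gamma^2)\ge9DL^2$. On the event $y>1/L$ we thus have $e^{Dy^2}\le e^{\Lambda y^2/2}e^{-3D}$. For every fixed sample, Lemma 4(b) gives
$$\mathbb E_\zeta\big[B(y)\mathbb 1\{y>1/L\}\big]\le6KL^2e^{-D}.\tag{6}$$

Let $\bar y=\gamma|\operatorname{Im}\bar\zeta|$ and $\mathcal E=\{\bar y\le1/L,\ \operatorname{Re}\bar\zeta\ge1/2\}$. Inequality (6) applies to $\bar y$, by taking each $x_r$ to be the all-ones vector. On the rest of $\mathcal E^c$ we have $B(\bar y)\le2L^2e^{3D}$, and this part has probability at most $e^{-n/32}\le e^{-\Lambda/4}\le e^{-4D}$. Since $D\ge L$,
$$\mathbb E\big[B(\bar y)\mathbb 1_{\mathcal E^c}\big]\le\tau:=8KL^2e^{-L}.\tag{7}$$
The right side of (6) is also at most $\tau$. Since $\gamma\le n$, we have $4\gamma K^2n\tau\le32L^2e^{-0.97L}\le1$.

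**Step 2: the rule returns a distribution.** The law of $(\zeta_1,\dots,\zeta_n)$ is invariant under complex conjugation, so $\mathbb E_\zeta g(Y)$ is real. Its coordinates sum to one, as do those of $\ell$. By Lemma 6(a), Lemma 6(b) and (6), each coordinate of $\mathbb E_\zeta g(Y)$ is at least $-\tau$. Since $\ell_j\ge1/(2K)$, each coordinate of $A_n$ is at least $-\tau+1/(2Kn)\ge0$.

**Step 3: truthfulness.** By Lemma 4(a), $A_n$ is affine in each $x_r$. The $x_r$ are independent, so
$$\mathbb EA_n=G(w):=\Big(1-\frac1n\Big)\mathbb E\,g(\bar\zeta w)+\frac1n\ell(w).$$
For $j\ne k$,
$$\partial_kG_j(w)=\Big(1-\frac1n\Big)\mathbb E\operatorname{Re}\big[\bar\zeta\,(\partial_kg_j)(\bar\zeta w)\big]-\frac1{2K^2n},$$
which is symmetric in $j$ and $k$.

On $\mathcal E$ we have $\gamma\|\operatorname{Im}(\bar\zeta w)\|_\infty\le1/L$ and $|\arg\bar\zeta|\le2/L$. Since $1.2+2/L<\pi/2$, Lemma 6(b) shows that the real part above is nonpositive on $\mathcal E$. By (7) and $|\bar\zeta|\le2$, the event $\mathcal E^c$ contributes at most $2\gamma\tau\le1/(2K^2n)$. Thus $\partial_kG_j\le0$, and Lemma 5 applies with $\delta=0$.

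**Step 4: bounding the regret.** Suppose $\max_lw_l-w_j>L/\gamma$. On $\mathcal E$, the point $z=\bar\zeta w$ has $\gamma\Gamma_j\ge L/2$, so $|g_j(z)|\le6Le^{-L/3}$ by Lemma 6(c). The total mass that $G(w)$ puts on such $j$ is at most $K(6Le^{-L/3}+\tau)+1/n\le2/n$. Hence
$$\max_jw_j-\langle w,G(w)\rangle\le\frac L\gamma+\frac2n\le\frac{17K^{1/4}L^3}{\sqrt n}.\tag{8}$$
Summing over $n<T$ and adding $1$ for the first round proves the theorem. ∎

#### A.2.1 Proof of Lemma 1

**Step 1: a lens containing $E$.** Let $R=5K$, $\alpha=4/L$, and
$$\mathcal L=\Big\{s:\ \Big|\arg\frac{s+1/2}{R-s}\Big|<\alpha\Big\}\setminus\{-1/2,R\}.$$
This is an intersection of two open discs, with vertices $-1/2$ and $R$. It is convex and lies in the disc with diameter $[-1/2,R]$.

If $s$ is within $1/(4L)$ of $E$, then
$$|\arg(s+\tfrac12)|\le\frac1L+\arcsin\frac1{2L}\le\frac2L,\qquad |\arg(R-s)|\le\frac{(2K+1/4)/L}{3K-1}\le\frac1L .$$
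Hence $\mathcal L$ contains the closed $1/(4L)$-neighborhood of $E$.

Outside $\mathcal L$ define
$$\xi(s)=\Big(\frac{s+1/2}{s-R}\Big)^{\kappa},\qquad \kappa=\frac{\pi}{2(\pi-\alpha)}\le\frac12+\frac1L,\qquad \psi=\frac{1+\xi}{1-\xi}.$$
The function $\xi$ maps the exterior of $\mathcal L$ conformally onto the right half-plane, with $\xi(\infty)=1$. So $\psi$ has a simple pole at infinity, has modulus greater than $1$ in the exterior, and extends continuously to $\partial\mathcal L$ with modulus $1$. Moreover $\xi(-1)\ge(11K)^{-1/2-1/L}\ge1/(4\sqrt K)$, which gives $\psi(-1)\ge e^{1/(2\sqrt K)}$.

**Step 2: a Faber polynomial.** Let $m=\lceil2\sqrt KL\rceil$, and let $F$ be the polynomial part of $\psi^m$ at infinity. It is real and has degree $m$. By Cauchy's formula,
$$\frac1{2\pi\mathrm i}\oint_{\partial\mathcal L}\frac{\psi(u)^m}{u-s}\,du=\begin{cases}F(s),&s\in\mathcal L,\\ F(s)-\psi(s)^m,&s\notin\overline{\mathcal L}.\end{cases}$$

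For $s\in\mathcal L$, the same integral with $\psi^{-m}$ in place of $\psi^m$ vanishes. On the boundary $\psi^{-m}=\overline{\psi^m}$, so adding the conjugate of this vanishing integral gives
$$F(s)=\frac1\pi\oint_{\partial\mathcal L}\psi(u)^m\,d\arg(u-s).$$
By convexity, $\arg(u-s)$ increases by a total of $2\pi$ along the boundary. Hence $|F|\le2$ on $\mathcal L$.

The point $-1$ is at distance $1/2$ from $\mathcal L$, whose perimeter is at most $\pi(R+1/2)$. Therefore $F(-1)\ge e^L-6K\ge e^L/2$.

Put $q=F/F(-1)$. Then $q(-1)=1$ and $|q|\le4e^{-L}$ on $\mathcal L$. Cauchy's estimate gives $|(1+s)q'(s)|\le48KLe^{-L}$ on $E$. Both bounds are at most $e^{-L/2}$.

**Step 3: defining $p$.** The function $\rho(s)=(1-q(s))/(1+s)$ is a polynomial of degree $m-1$, and
$$\rho'(s)=-\frac{1-q(s)+(1+s)q'(s)}{(1+s)^2}.$$
On $E$, the polynomial $\rho^{L+1}$ and its derivative therefore equal $(1+s)^{-L-1}$ and $-(L+1)(1+s)^{-L-2}$, up to relative error $0.01$. In particular $Z=\int_0^K\rho^{L+1}$ satisfies $|LZ-1|\le0.02$. Take $p=\rho^{L+1}/Z$. Its degree is $(L+1)(m-1)\le D$. ∎

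#### A.2.2 Proof of Lemma 6

**Properties of $h$.** The function $h$ is entire, and $h(z)+h(-z)=1$. For real $u$ we have $0<h'(u)\le1$ and $h(u)\le2e^u$. Since $|\varphi(u+\mathrm iv)|=e^{v^2/2}\varphi(u)$,
$$|h(u+\mathrm iv)|\le e^{v^2/2}h(u),\qquad |h'(u+\mathrm iv)|\le e^{v^2/2}h'(u).\tag{9}$$
So along each horizontal line, $h$ tends to $0$ on the left and to $1$ on the right.

For $|\operatorname{Im}z|<\pi$, analytic continuation gives $h'(z)=\int\sigma'(z-u)\varphi(u)\,du$, where $\sigma'(z)=1/(4\cosh^2(z/2))$. For $|v|\le1$, the number
$$\cosh\tfrac{u+\mathrm iv}2=\cosh\tfrac u2\cos\tfrac v2+\mathrm i\sinh\tfrac u2\sin\tfrac v2$$
has modulus at most $\cosh(u/2)$ and argument at most $|v|/2$ in absolute value. Hence $|\arg\sigma'(u+\mathrm iv)|\le|v|$ and $\operatorname{Re}\sigma'(u+\mathrm iv)\ge\sigma'(u)\cos v$. Integration preserves convex cones, so
$$|\arg h'(u+\mathrm iv)|\le|v|,\qquad|\arg h(u+\mathrm iv)|\le|v|,\qquad\operatorname{Re}h(u+\mathrm iv)\ge h(u)\cos v.\tag{10}$$

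**Identities.** By (9) and the exponential tails of $h'$, the integral (2) converges locally uniformly in $z$. Thus $g$ is entire and may be differentiated under the integral. As $t$ increases, $S(z,t)$ runs from $K$ to $0$, so
$$\sum_jg_j=-\int p(S)\,\partial_tS\,dt=\int_0^Kp=1.$$
For $j\ne k$,
$$\partial_kg_j(z)=\gamma\int p'(S)\,h'(\gamma z_j-t)\,h'(\gamma z_k-t)\,dt,\tag{11}$$
which is symmetric in $j$ and $k$.

**Part (a).** By Lemma 1, $|p|$ and $|p'|$ are at most $2L^2$ on $[0,K]$. By (9), $|S|\le Ke^{y^2/2}$. Lemma 2(b) then bounds $|p(S)|$ and $|p'(S)|$ by $2L^2(7e^{y^2/2})^D$. Insert this in (2) and (11), and use (9), $\int h'=1$ and $D\ge2$.

**Part (b).** If $y\le1/L$, then $S\in E$ by (9) and (10), and $|\arg(1+S)|\le1/L$. By Lemma 1, the integrand of (2) has argument at most $(L+2)/L+0.11$ in absolute value. For the negative of the integrand of (11), the bound is $(L+4)/L+0.11$. Both are below $1.2<\pi/2$.

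**Part (c).** Split (2) at $t^\star=\gamma\max_l\operatorname{Re}z_l$. For $t\le t^\star$, (10) gives $\operatorname{Re}S\ge\frac12\cos(1/L)\ge0.49$, so $|p(S)|\le1.1Le^{-L/3}$. For $t>t^\star$, use $|p(S)|\le1.1L$ and
$$\int_{t^\star}^\infty h'(\gamma\operatorname{Re}z_j-t)\,dt=h(-\gamma\Gamma_j)\le2e^{-\gamma\Gamma_j}.$$
Together with (9), these give the claim. ∎

### A.3 Proof of Theorem 2

Rounds that use the uniform rule are truthful. Apart from the first, each loses at most $1\le3\log K/\gamma$. So fix $n$ with $\gamma\ge1$. Here $\Lambda=n/(8\gamma^2)=64\lambda$.

In the tube $\gamma\|\operatorname{Im}z\|_\infty\le1/4$, the map $\chi$ is analytic and $|\arg\chi_j|\le1/2$. Hence $\chi^\circ$ takes values in $\Delta^K$.

**Step 1: an ideal rule.** Let $\mathcal E=\{\gamma|\operatorname{Im}\bar\zeta|\le1/4,\ \operatorname{Re}\bar\zeta\ge1/2\}$. Lemma 4(b) gives
$$\Pr(\mathcal E^c)\le2Ke^{-4\lambda}+e^{-n/32}\le2e^{-\lambda}.$$
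Define $G_j(w)=\mathbb E[\mathbb 1_{\mathcal E}\operatorname{Re}\chi_j(\bar\zeta w)]+\Pr(\mathcal E^c)/K$. For $j\ne k$,
$$\partial_kG_j(w)=-\gamma\,\mathbb E\big[\mathbb 1_{\mathcal E}\operatorname{Re}\big(\bar\zeta\,\chi_j(\bar\zeta w)\,\chi_k(\bar\zeta w)\big)\big].$$
This is symmetric. It is nonpositive because each of the three factors has argument at most $1/2$ in absolute value, and $3/2<\pi/2$.

**Step 2: replacing the samples by their mean.** Replace $x_1,\dots,x_n$ by $w$ in $Y$, one at a time. At step $r$, let $Z$ be the sum of the other $n-1$ terms, which is independent of $(\zeta_r,x_r)$. By Lemma 4(b), $\gamma\|\operatorname{Im}Z\|_\infty\le1/8$ except with probability $2Ke^{-\lambda}$.

On that event, $Z+ux/n$ lies strictly inside the tube for all $|u|\le2$ and $x\in[0,1]^K$, because $2\gamma/n<1/8$. By Lemma 4(a), the replacement then leaves the conditional expectation of $\chi^\circ$ unchanged. Therefore
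$$\|\mathbb EA_n-G(w)\|_1\le4nKe^{-\lambda}+2\Pr(\mathcal E^c)\le6nKe^{-\lambda}\le\frac{\eta}{8n^2}.$$
By Lemma 5, the total gain from misreporting is at most $\sum_n3\eta/(8n^2)\le\eta$.

**Step 3: bounding the regret.** On $\mathcal E$, put $\gamma'=\gamma\operatorname{Re}\bar\zeta\ge\gamma/2$. Then
$$|\chi_j(\bar\zeta w)|\le\frac{e^{\gamma'w_j}}{\cos(1/4)\sum_ke^{\gamma'w_k}}.$$
Real softmax with parameter $\gamma'$ loses at most $\log K/\gamma'$. The loss in round $n+1$ is therefore at most $3\log K/\gamma+1/n^2$. Summing over $n<T$ completes the proof. ∎

### A.4 Proof of Theorem 3

Write $\theta=\Pr(\omega=1)$, and let $N(b,\theta)$ and $w(b,\theta)$ be the expected counts and mean values under bid $b$. We use only two properties of the mechanism.

First, $N_j(b,\theta)/T$ is the expectation of a $[0,1]$-valued function of $T$ coin flips. Second, adding the incentive constraints between two types $b$ and $b'$ cancels the payments and gives
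$$\langle w(b,\theta)-w(b',\theta),\,N(b,\theta)-N(b',\theta)\rangle\ge-2\eta.\tag{12}$$

Let $k=\lfloor\min\{\sqrt K/3,\ \log(1/\eta)/31,\ T\}\rfloor$.

If $k=0$, a bound of order $\sqrt T$ suffices. Take values $\omega$ and $1-\omega$ for two decisions and $0$ for the rest, with $\theta=\frac12\pm\frac1{8\sqrt T}$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. One of the two instances therefore has regret at least $\sqrt T/16$.

Assume now that $k\ge1$, and set
$$\varepsilon=10^{-5}\sqrt{k/T},\qquad m=240\cdot22^k,\qquad d=K-1\ge8k^2 .$$
We suppose that the regret is at most $\varepsilon T/30$ on every instance and derive a contradiction. This proves the theorem, since $\varepsilon T=10^{-5}\sqrt{kT}$.

**Step 1: bids with equal means are treated alike.** For $y\in[-\frac14,\frac14]^d$, $c\in[-\frac12,\frac12]^d$ and $0\le l<m$, define the bid
$$b^{y,c,l}(j,\omega)=\tfrac12+y_j+c_j(\omega-\tfrac12)\quad(j\le d),\qquad b^{y,c,l}(K,\omega)=\tfrac12+\tfrac\varepsilon3+\tfrac{l\varepsilon}{3m}.$$
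For $0\le t\le1/8$, let
$$F(y,c,t)=\frac1{mT}\sum_{l=0}^{m-1}N_K\big(b^{y,c,l},\tfrac12+t\big),\qquad f(y,t)=F(y,0,t).$$

Take $\|y\|_\infty\le\varepsilon$. At $\theta=\frac12+t$, the pairs $(y,c)$ and $(y+tc,0)$ give the same means to the first $d$ decisions. Apply (12) to one pair at level $l+1$ and the other at level $l$. The first value of $N_K$ is then at least the second minus $6\eta m/\varepsilon$. Summing over $l\le m-2$, and then exchanging the two pairs, yields
$$|F(y,c,t)-f(y+tc,t)|\le\frac1m+\frac{6\eta m}{\varepsilon T}\le\frac2m.\tag{13}$$
The last inequality uses $\eta\le e^{-31k}$ and $\varepsilon T\ge10^{-5}$.

**Step 2: differences along lines are small.** For fixed $(y,c)$, the function $F(y,c,\theta-\frac12)$ is a polynomial $Q(\theta)$ with $|Q(z)|\le(|z|+|1-z|)^T$. If $\operatorname{Re}z\in[\frac14,\frac34]$, this is at most $e^{3T(\operatorname{Im}z)^2}$. Cauchy's estimate with radius $\frac18\sqrt{k/T}\le\frac18$ gives
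$$|Q^{(k)}(\theta)|\le k!\,\big(8\sqrt{T/k}\big)^ke^{3k/64}\le\big(16k\sqrt{T/k}\big)^k\qquad\text{on }[\tfrac12,\tfrac58].$$

Put $t_0=2\varepsilon/k$. Then $|\Delta^k_{t_0}Q(\frac12)|\le(32\cdot10^{-5})^k$. Let $\|y\|_\infty\le\varepsilon$ and $\|u\|_\infty\le\varepsilon/k$. Applying (13) with $c=u/t_0$ gives
$$\Big|\sum_{l=0}^k(-1)^l\binom klf(y+lu,\,lt_0)\Big|\le\delta:=(32\cdot10^{-5})^k+\frac{2^{k+1}}m.\tag{14}$$

**Step 3: mixed differences at $\theta=1/2$ are small.** Let $\mathsf S_{u,t}$ be the operator that shifts the argument of $f$ by $(u,t)$. For any $u_1,\dots,u_k\in\mathbb R^d$,
$$\prod_{i=1}^k(\mathsf S_{iu_i,0}-1)=\sum_{J\subseteq[k]}(-1)^{k-|J|}\,\mathsf S_{\sum_{i\in J}iu_i,\,0}\,\big(1-\mathsf S_{-\sum_{i\in J}u_i,\,t_0}\big)^k.\tag{15}$$
To see this, expand the $k$-th power. The right side becomes
$$\sum_{l=0}^k(-1)^l\binom kl\,\mathsf S_{0,lt_0}\prod_{i=1}^k(\mathsf S_{(i-l)u_i,0}-1),$$
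and for $l\ge1$ the factor with $i=l$ vanishes.

Let $B_0,\dots,B_k\subseteq[d]$ be disjoint. Put $n_i=\lceil k/i\rceil$ and $u_i=\varepsilon\mathbf 1_{B_i}/(in_i)$. Then
$$\mathsf S_{\varepsilon\mathbf 1_{B_i},0}-1=\sum_{r=0}^{n_i-1}\mathsf S_{riu_i,0}\,(\mathsf S_{iu_i,0}-1).$$
Multiply these identities over $i\in[k]$, apply (15), and evaluate at $(\varepsilon\mathbf 1_{B_0},0)$. This writes the mixed difference as a signed sum of differences of the form (14). Their number is
$$2^k\prod_in_i\le\frac{2^k(2k)^k}{k!}\le11^k.$$
Because the sets are disjoint, every base point $y$ lies in $[0,\varepsilon]^d$ and every step satisfies $\|u\|_\infty\le\varepsilon/k$. With $B_J=B_0\cup\bigcup_{i\in J}B_i$, we obtain
$$\Big|\sum_{J\subseteq[k]}(-1)^{k-|J|}f(\varepsilon\mathbf 1_{B_J},0)\Big|\le11^k\delta\le(0.00352)^k+\frac1{120}\le\frac1{60}.\tag{16}$$

**Step 4: symmetrization.** Let $\bar f(s)=\mathbb Ef(\varepsilon X,0)$, where $X\in\{0,1\}^d$ has i.i.d. Bernoulli$(s)$ coordinates. Given $s,u\ge0$ with $s+ku\le1$, place each coordinate independently in $B_0$ with probability $s$, in each of $B_1,\dots,B_k$ with probability $u$, and in no set otherwise. Then $\mathbf 1_{B_J}$ has i.i.d. Bernoulli$(s+|J|u)$ coordinates.

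Averaging (16) gives $|\Delta_u^k\bar f(s)|\le1/60$. By Lemma 3, $\bar f$ is within $0.1$ of a polynomial $P$ of degree less than $k$. Since $|P-\frac12|\le0.6$, Lemma 2(a) gives $|P'|\le1.2k^2$ on $[0,1]$.

**Step 5: combining the bounds.** If $y=c=0$, decision $K$ is better than every other by at least $\varepsilon/3$. The regret assumption then gives $f(0,0)\ge0.9$. If $c=0$ and $y=\varepsilon x$ for a nonzero $x\in\{0,1\}^d$, decision $K$ is suboptimal by at least $\varepsilon/3$, so $f(\varepsilon x,0)\le0.1$.

Hence $\bar f(0)\ge0.9$ and $\bar f(2/d)\le0.1+e^{-2}\le0.24$. It follows that
$$0.46\le P(0)-P(2/d)\le\frac{2.4k^2}{d}\le0.3,$$
a contradiction. ∎

### A.5 Proof of Theorem 4

The first $H-2$ steps descend a deterministic binary tree with $K=2^{H-2}$ leaves. From leaf $j$, both actions lead to state $(j,1)$ with probability $\theta$ and to state $(j,0)$ otherwise. The kernel is $(1-\theta)\mathbb P^1+\theta\mathbb P^2$ for two known deterministic kernels.

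The only reward is $v(j,\omega)\in[0,1]$, received in state $(j,\omega)$ at step $H$. An episode thus consists of choosing $j\in[K]$ and then observing a $\theta$-coin. Theorem 3 with $\eta=0$ gives the claim. ∎

### A.6 Proof of Theorem 5

Let $N_j(b,\theta)$ be the expected number of impressions of ad $j$. It is a polynomial in $\theta$ of degree at most $T-1$. The expected number of clicks on ad $j$ is $C_j=\mu_jN_j$.

For $\theta\in I$, truthfulness makes the honest utility $U(b,\theta)$ convex in $b$, with subgradient $C(b,\theta)$. Increments of $U$ are therefore line integrals of $C$. For $x\in\{0,1\}^K$, put $V(x,\theta)=U(x,\theta)-U(0,\theta)$.

**Step 1: $V$ has low degree in $x$.** Let $\mathbf e_j$ be the $j$-th unit vector. If $x_j=0$, then
$$V(x+\mathbf e_j,\theta)-V(x,\theta)=\mu_j(\theta)\int_0^1N_j(x+u\mathbf e_j,\theta)\,du .$$
By Lagrange interpolation at $T$ points of $I$, the integral is a polynomial in $\theta$ of degree at most $T-1$.

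Expand $V$ as a multilinear polynomial in $x$. For each $j\in J$, the coefficient of $\prod_{l\in J}x_l$ is a signed sum of increments in direction $j$. So this coefficient is a polynomial in $\theta$ of degree at most $T$ that is divisible by $\mu_j$ for every $j\in J$. The $\mu_j$ have distinct roots, so the coefficient vanishes when $|J|>T$.

**Step 2: low regret forces high degree.** Fix $\theta\in I$, and let $R$ be the worst-case regret. We have $V(x,\theta)=\int_0^1\langle x,C(ux,\theta)\rangle\,du\in[0,T]$.

Since $\mu_j\ge1/4$, the regret bound at the bid $u\mathbf e_j$ gives $C_j(u\mathbf e_j,\theta)\ge T/4-2R$ for $u\ge1/2$. Hence $V(\mathbf e_j,\theta)\ge T/8-R$.

Let $P(s)=\mathbb EV(X,\theta)$, where $X$ has i.i.d. Bernoulli$(s)$ coordinates. By Step 1, $P$ has degree at most $T$, and $|P-T/2|\le T/2$ on $[0,1]$. Lemma 2(a) yields
$$K\,(T/8-R)\le\sum_jV(\mathbf e_j,\theta)=P'(0)\le T^3,$$
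which rearranges to $R\ge T/8-T^3/K$. ∎
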